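# Optimal Likelihood Approximation by One Representative per Data Block under Binary Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A representative approach replaces each block of a dataset by one weighted point. Zheng, Li and Yang bounded the resulting error in the maximum log-likelihood by $O(\tilde\Delta^{1/2})$, where $\tilde\Delta$ is the largest distance from an observation to its representative. We determine how small the log-likelihood error can be made, uniformly over a bounded parameter set, for binary responses in a fixed dimension $d$. We assume that the covariates of each response class are evenly spread over a convex body. The given blocks have constant response, diameter at most $\Delta$, and a share of order $\Delta^d$ of the data. For every such partition, one point from the convex hull of each block gives an error per observation of at most $e^{-cM}$ under analytic links. Under the logit link, no representatives with $\tilde\Delta\le1$ do better than $e^{-CM}$. We identify $M$ for every convex body. It has order $\Delta^{-1/2}$ for polytopes and $\Delta^{-d/(d+1)}$ for smooth bodies. A sufficiently small delta ratio threshold reduces the optimal order to $\Delta^{-1/2}$ on every body.

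**Keywords:** big data; cubature; delta ratio; lower bound; model selection; representative approach

## 1. Introduction

Li and Yang [1] proposed fitting a generalized linear model (GLM) to one representative per data block, weighted by the block size. They studied mean representatives (MR) and score-matching representatives. Zheng, Li and Yang [2] developed response-aided score-matching representatives (RASMR). Their method splits blocks using the responses, and splits them again when the *delta ratio*, the relative displacement of a representative from its block center, is large. Recent extensions match scores for support vector machines and quantile regression [3,4].

Model selection also requires accurate likelihood values. Theorems 1 and 2 of [2] give the rate $O(\tilde\Delta^{1/2})$ for the maximum log-likelihood. Their inequality (S6.1) gives $O(\tilde\Delta)$ uniformly over a compact parameter set. We ask for the best uniform rate when the blocks and their weights are given.

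Exponential accuracy is known for other kinds of summaries. One may store polynomial moments [5], or match them using freely chosen points and weights [6]. Equal weights restrict the degree that can be matched, as Bernstein [7] showed on an interval. Korevaar and Meyers [8] related this degree to exponentially small errors in potentials. Dai and Feng [9] found the optimal order of the degree for equal weights on balls and simplexes, and Ehler et al. [10] treated prescribed weights on closed manifolds. In these results, the nodes are not tied to a given partition.

The closest result is that of Bondarenko, Radchenko and Viazovska [11], who place one node in each cell of a convex equal-area partition of a sphere. Their argument needs cells smaller than the scale on which the polynomials oscillate. On a convex body, a polynomial of degree $m$ can oscillate about $m\sqrt\Delta$ times across one boundary block. The direct adaptation of their argument therefore stops at $m\asymp\Delta^{-1/2}$.

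Our main result passes this barrier and reaches the optimal degree on every convex body, with each node confined to the convex hull of its block. We first select one observation per block by the rounding method of Beck and Fiala [12], which is related to balanced sampling [13]. A Hardy-type inequality then shows that very short moves can remove the rounding error. The moves use the gradient-norm idea of [11], and the underlying polynomial estimates come from Dai and Prymak [14].

Section 2 gives the setting. Section 3 states the optimal rates and their consequences for model selection. We conclude in Section 4. The proofs are collected in Section S1.

## 2. Representatives and Data Blocks

### 2.1. Likelihood Approximation

The data are $(x_i,y_i)\in\Omega\times\{0,1\}$, $i=1,\dots,N$, where $\Omega\subset\mathbb R^d$ is a convex body. Write $D(x,r)$ for a closed Euclidean ball and $|A|$ for volume. By John's theorem, we may choose coordinates in which $D(0,1)\subset\Omega\subset D(0,d)$. Let $X_i=(1,x_i^T)^T$.

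The blocks $I_1,\dots,I_K$ partition the indices. Block $k$ has size $n_k$, weight $w_k=n_k/N$, means $\bar x_k$ and $\bar X_k$, and convex hull $H_k=\operatorname{conv}\{x_i:i\in I_k\}$. A representative is a pair $(\tilde X_k,\tilde y_k)\in\mathbb R^{d+1}\times\mathbb R$. As in [1], its intercept coordinate need not equal one. We measure its displacement by

$$
\tilde\Delta=\max_k\max_{i\in I_k}\|X_i-\tilde X_k\|,\qquad
\tilde\delta_k=\frac{\|\tilde X_k-\bar X_k\|}{\max_{i\in I_k}\|X_i-\bar X_k\|},
$$

and call $\tilde\delta_k$ the delta ratio.

The inverse link $G:\mathbb R\to(0,1)$ is assumed to be real analytic. This covers the logit, probit, cloglog, loglog and cauchit links. With $f(y,\eta)=y\log G(\eta)+(1-y)\log(1-G(\eta))$, put

$$
l(\beta)=\sum_i f(y_i,X_i^T\beta),\qquad
\tilde l(\beta)=\sum_k n_kf(\tilde y_k,\tilde X_k^T\beta).
$$

For a fixed $R>0$, we study the uniform error per observation,

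$$
\mathcal E=N^{-1}\max_{\|\beta\|\le R}|\tilde l(\beta)-l(\beta)|.
$$

### 2.2. Assumptions

Let $\mu_y$ put mass $1/N$ at each $x_i$ with $y_i=y$, and let $\mu=\mu_0+\mu_1$. Fix $\Lambda\ge1$.

**(A1)** For $y=0,1$ and every convex set $A$ with $|A|\ge\Delta^{2d}$, we have $\mu_y(A)\le\Lambda|A|$. If also $A\subset\Omega$, then $\mu_y(A)\ge|A|/\Lambda$.

**(A2)** Each block has constant response, diameter at most $\Delta$, and weight $w_k\ge\Delta^d/\Lambda$.

**Proposition 1.** *Suppose the observations are i.i.d., with a joint density bounded above and away from zero on $\Omega\times\{0,1\}$. There are constants $\Lambda,C$ such that (A1) holds with probability at least $1-1/N$ whenever $N\Delta^{2d}\ge C\log N$.*

The response-aided split of [2] produces blocks of constant response. Given (A1), an example of (A2) is the Voronoi partition of a maximal $\Delta/2$-separated subset of $\Omega$, split by response, with $\Lambda$ enlarged if necessary. Our theorems are deterministic, so the partition may depend on the data.

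Positive constants $c,C$ may change between occurrences. They may depend on $\Omega,\Lambda,G,R$ and the fixed parameters of a theorem, but not on $N$, $\Delta$, the data or the partition. We write $a\asymp b$ for $cb\le a\le Cb$. Throughout, $\Delta$ is sufficiently small in terms of these fixed quantities.

### 2.3. The Shape of the Support

For a unit vector $\xi$, let $\ell_\xi(x)=\xi^Tx-\min_{z\in\Omega}\xi^Tz$. The Dubiner metric, in the form used in [14], is

$$
\rho(x,z)=\max_{\|\xi\|=1}\Big|\sqrt{\ell_\xi(x)}-\sqrt{\ell_\xi(z)}\Big|.
$$

Its closed balls $B(x,r)\subset\Omega$ are convex. Define

$$
v(r)=\inf_{x\in\Omega}|B(x,r)|,\qquad
M=\max\{m\in\mathbb N:v(1/m)\ge\Delta^d\}.
$$

Thus $1/M$ is the radius at which the smallest ball holds about as much data as one block. Call $\Omega$ *smooth* if it is a union of Euclidean balls of a fixed positive radius, as holds when its boundary is $C^2$.

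**Proposition 2.** *For every convex body, $c\Delta^{-1/2}\le M\le C\Delta^{-d/(d+1)}$. Polytopes have $M\asymp\Delta^{-1/2}$, and smooth bodies have $M\asymp\Delta^{-d/(d+1)}$.*

## 3. Optimal Rates and Model Selection

### 3.1. One Representative per Block

Let $\Pi_m$ be the space of polynomials on $\mathbb R^d$ of total degree at most $m$.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Let $\tilde y_k$ be the response of block $k$. There are an integer $m\ge cM$ and points $\tilde x_k\in H_k$, independent of $G$ and $R$, such that*

$$
\sum_{k:\tilde y_k=y}n_kP(\tilde x_k)=\sum_{i:y_i=y}P(x_i)
\qquad(P\in\Pi_m,\ y=0,1). \tag{1}
$$

*The representatives $\tilde X_k=(1,\tilde x_k^T)^T$ have $\tilde\Delta\le\Delta$, $\tilde\delta_k\le1$ and $\mathcal E\le e^{-cM}$.*

*(ii) Under the logit link, every choice of representatives with $\tilde\Delta\le1$ has $\mathcal E\ge e^{-CM}$.*

Part (ii) places no restriction on computation, communication or the number of iterations.

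### 3.2. The Delta Ratio Threshold

Small thresholds for the delta ratio are recommended in [2]. On a fixed partition, such a constraint can change the optimal exponent.

**Theorem 2.** *Assume (A1) and (A2).*

*(i) For every fixed $\delta_0>0$, there are points $\tilde x_k\in H_k$ with $\tilde\delta_k\le\delta_0$ that satisfy (1) for some $m\ge c\Delta^{-1/2}$. They give $\mathcal E\le\exp(-c\Delta^{-1/2})$.*

*(ii) There is a constant $\delta_*>0$ such that, under the logit link, all representatives with $\max_k\tilde\delta_k\le\delta_*$ have $\mathcal E\ge\exp(-C\Delta^{-1/2})$.*

### 3.3. Splitting Data Blocks

Further splits may create very small sub-blocks, which (A2) excludes. The next result allows them.

**Theorem 3.** *Assume (A1) and (A2), and fix $L\ge1$. Split each block arbitrarily into at most $L$ sub-blocks, and choose representatives for these with $\tilde\Delta\le L\Delta$. Under the logit link,*

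$$
\mathcal E\ge\exp\big(-C\Delta^{-1+1/(2d)}\big).
$$

*If $\Omega$ is a polytope, then $\mathcal E\ge\exp(-C\Delta^{-1/2})$.*

On a polytope, a bounded number of splits per block therefore changes only the constant in the exponent.

**Table 1.** Optimal order of $\mathcal E$ under (A1), (A2) and the logit link. The MR rate is proved in Lemma S3.

| Representatives | Polytope | Smooth body |
|---|---|---|
| Block means | $\Delta^2$ | $\Delta^2$ |
| Sufficiently small fixed delta ratio threshold | $\exp(-\Theta(\Delta^{-1/2}))$ | $\exp(-\Theta(\Delta^{-1/2}))$ |
| In the block hulls, or subject only to $\tilde\Delta\le1$ | $\exp(-\Theta(\Delta^{-1/2}))$ | $\exp(-\Theta(\Delta^{-d/(d+1)}))$ |

### 3.4. Model Selection

Let a candidate model consist of a link from a fixed finite list and a nonempty closed subset of $\{\|\beta\|\le R\}$. Let $\hat\beta$ and $\tilde\beta$ maximize $l$ and $\tilde l$ over that subset. The definition of $\mathcal E$ gives

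$$
|\tilde l(\tilde\beta)-l(\hat\beta)|\le N\mathcal E,\qquad
0\le l(\hat\beta)-l(\tilde\beta)\le2N\mathcal E.
$$

One set of representatives from Theorem 1 thus reproduces the AIC and BIC of all candidates to within $2Ne^{-cM}$.

Since $K\asymp\Delta^{-d}$ (Lemma S3), the requirement $N\mathcal E\le1$ can be expressed through the number of blocks. Under (A1), (A2) and the logit link, the necessary and sufficient order of $K$ is $(\log N)^{2d}$ on a polytope and $(\log N)^{d+1}$ on a smooth body.

## 4. Conclusions

For evenly spread data, the polynomial rates in [2] can be replaced by $e^{-cM}$ without changing the blocks or their weights. The order of the exponent is optimal for the logit link.

Our lower bounds concern uniform approximation, so they do not exclude an exact match at one parameter value. Our construction coordinates the blocks, whereas the methods in [1,2] treat them separately within each iteration. The constants depend on $d$, and we make no claim of practical efficiency. We have not determined the optimal exponent for split blocks on smooth bodies with $d\ge2$. Theorems 1 and 3 place it between $d/(d+1)$ and $1-1/(2d)$.

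## S1. Proofs and Relevant Lemmas

We write $\mu(P)=\int P\,d\mu$. Integrals without a stated measure are Lebesgue integrals over $\Omega$.

### S1.1. Geometry of the Support and the Blocks

We use Theorems 2.1–2.3 of [14]. Their constants depend only on $d$.

- **(F1)** For $P\in\Pi_n$ and $x,z\in\Omega$, $|P(x)-P(z)|\le Cn\rho(x,z)\max_\Omega|P|$.
- **(F2)** For $x\in\Omega$ and $n\ge1$, some $P_{x,n}\in\Pi_n$ satisfies $P_{x,n}(x)=1$ and $0\le P_{x,n}(z)\le C\exp(-c\sqrt{n\rho(x,z)})$ on $\Omega$.
- **(F3)** For $x\in\Omega$ and $r>0$, $|B(x,2r)|\le4^d|B(x,r)|$.

Let $s(x)=\min_\xi\ell_\xi(x)$ be the distance to $\partial\Omega$. The definitions give

$$
\big|\sqrt{s(x)}-\sqrt{s(z)}\big|\le\rho(x,z)\le
\min\Big\{\|x-z\|^{1/2},\frac{\|x-z\|}{\sqrt{s(x)}}\Big\},
\qquad \|x-z\|\le C\rho(x,z). \tag{S1}
$$

Since $\ell_\xi((1-t)x)=(1-t)\ell_\xi(x)+t\ell_\xi(0)$ and $1\le\ell_\xi(0)\le d$, for $0\le t\le1$ we also have

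$$
\rho((1-t)x,(1-t)z)\le\rho(x,z),\qquad s((1-t)x)\ge t,
\qquad s((1-t)x)\le dt\ \text{ if }x\in\partial\Omega. \tag{S2}
$$

**Lemma S1.** *For $0<r\le1$ and $1\le\lambda\le1/r$,*

$$
c\,v(r)\frac{\sqrt{s(x)}+r}{r}\le|B(x,r)|\le Cr^d\big(\sqrt{s(x)}+r\big),
\qquad v(\lambda r)\ge c\lambda v(r).
$$

**Proof of Lemma S1:** Write $s=s(x)$. The ball $B(x,r)$ lies in $D(x,Cr)$ and in a slab of width $4r(\sqrt s+r)$. This proves the upper bound, and hence $v(r)\le Cr^{d+1}$.

The lower bound is immediate if $s\le r^2$. If $s\ge1/2$, it follows from $D(x,r/2)\subset B(x,r)$. Otherwise write $x=(1-t)x^\circ$ with $x^\circ\in\partial\Omega$, so that $s/d\le t\le s$.

For $t\le a\le t+r\sqrt s/4$, the set $(1-a)B(x^\circ,r)$ lies in $B(x,Cr)$ by (S1) and (S2). Its volume is at least $4^{-d}v(r)$. Choose $\xi$ with $\ell_\xi(x^\circ)=0$. On this set, $\ell_\xi$ takes values in $[a\ell_\xi(0),a\ell_\xi(0)+r^2]$. Values of $a$ spaced $2r^2$ apart thus give at least $\sqrt s/(8r)$ disjoint sets. Now (F3) gives the lower bound.

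Finally, let $x'=(1-\lambda^2r^2/d)x$. Then $B(x',r)\subset B(x,2\lambda r)$ and $s(x')\ge\lambda^2r^2/d$. The lower bound at $x'$ and (F3) give the last assertion. $\square$

**Proof of Proposition 2:** By (F3) and Lemma S1, $cr^{2d}\le v(r)\le Cr^{d+1}$ and $v(1/M)\asymp\Delta^d$. This proves the general bounds.

At a vertex $x$ of a polytope, $B(x,r)$ satisfies $0\le\ell_\xi\le r^2$ for $d$ independent facet normals $\xi$. Hence $v(r)\le Cr^{2d}$.

Enlarging a body decreases its metric. For smooth bodies it therefore suffices to prove $v(r)\ge cr^{d+1}$ on the unit ball. On its boundary, $\sqrt{\ell_\xi(z)}=\|z+\xi\|/\sqrt2$. Let $x=(1-t)z$ with $\|z\|=1$ and $t\le1/2$. Then $B(x,2r)$ contains every $(1-t')z'$ with $\|z'\|=1$, $\|z'-z\|\le r$ and $t\le t'\le t+r^2/4$. These points have volume at least $cr^{d+1}$. For $t>1/2$, use $D(x,r/2)\subset B(x,r)$. $\square$

For a given degree $m\ge1$, put

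$$
\sigma(x)=\sqrt{s(x)}+1/m,\qquad \kappa(x,z)=1+m\rho(x,z).
$$

Call a positive continuous function $\omega$ *moderate* if $\omega(x)\le\kappa(x,z)^2\omega(z)$ for all $x,z$. By (S1), $\sigma(x)\le\kappa(x,z)\sigma(z)$. Hence $1$, $1/\sigma$, $\min(\sigma^2,\Delta)$ and $\min(\sigma,\Delta/\sigma)$ are moderate.

For a scalar or $\mathbb R^d$-valued polynomial $Q$ of degree at most $m$, define the Peetre-type maximal function

$$
Q^*(x)=\max_{z\in\Omega}\|Q(z)\|\,\kappa(x,z)^{-2d-3}.
$$

It satisfies $Q^*(x)\le\kappa(x,z)^{2d+3}Q^*(z)$.

Let $r=\gamma/m$, where $\gamma\in(0,1)$ is a small constant to be fixed in Lemma S5. Choose a maximal $r$-separated set $\{u_j\}$ in $(\Omega,\rho)$. The balls $B_j=B(u_j,r)$ cover $\Omega$, and the balls $E_j=B(u_j,r/3)$ are disjoint.

**Lemma S2.** *For moderate $\omega$ and all sufficiently small $\gamma$, with constants depending only on $d$,*

$$
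\|Q(z)-Q(x)\|\le Cm\rho(x,z)Q^*(x)\quad\text{if }\rho(x,z)\le1/m, \tag{S3}
$$

$$
\sum_j|E_j|\omega(u_j)Q^*(u_j)\asymp\int\omega\|Q\|
\asymp\sum_j|E_j|\omega(u_j)\|Q(u_j)\|, \tag{S4}
$$

$$
\max_\Omega\omega\|Q\|\le C\max_j\omega(u_j)\|Q(u_j)\|. \tag{S5}
$$

**Proof of Lemma S2:** Let $P=P_{x,m}$. By (F2), $\|PQ\|\le CQ^*(x)$ on $\Omega$. Applying (F1) to both differences in

$$
Q(z)-Q(x)=[(PQ)(z)-(PQ)(x)]+Q(z)[P(x)-P(z)]
$$

gives (S3).

If $z$ attains the maximum defining $Q^*(x)$, then $Q^*(z)\le\|Q(z)\|$. By (S3), $\|Q\|\ge\|Q(z)\|/2$ on $B(z,c/m)$. Together with (F3), this yields

$$
Q^*(x)\le C\int\frac{\|Q(u)\|}{|B(u,1/m)|}\kappa(x,u)^{-2d-3}\,du.
$$

Summing over dyadic annuli and using (F3) gives $\int\kappa(x,u)^{-2d-1}dx\le C|B(u,1/m)|$. Therefore

$$
\sum_j|E_j|\omega(u_j)Q^*(u_j)\le C\int\omega Q^*\le C\int\omega\|Q\|.
$$

On $B_j$, (S3) gives

$$
\omega\|Q\|\le4\omega(u_j)\big(\|Q(u_j)\|+C\gamma Q^*(u_j)\big).
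$$

Integrate, sum over $j$, and absorb the term containing $\gamma$. This proves (S4). Taking maxima instead proves (S5), because $\omega(u_j)Q^*(u_j)\le\max_\Omega\omega\|Q\|$. $\square$

**Lemma S3.** *Under (A1) and (A2), $w_k\asymp\Delta^d$ and $D(\bar x_k,c\Delta)\subset H_k$. A Euclidean ball of radius $O(\Delta)$ meets $O(1)$ hulls. Under the logit link, MR has $\mathcal E\asymp\Delta^2$.*

**Proof of Lemma S3:** Applying (A1) to balls of radius $O(\Delta)$ gives the weight bound and the count of hulls.

Apply (A1) to a box with $d-1$ sides of length $2\Delta$ and one side of length $2c\Delta$. For small $c$, it shows that at least half of a block lies at distance at least $c\Delta$ from any given hyperplane. Supporting hyperplanes of $H_k$ then give the inscribed ball. Hyperplanes through $\bar x_k$ show that the block variance is of order $\Delta^2$ in every direction.

For the logit link, $-\partial_\eta^2f\asymp1$ on bounded intervals. A second-order Taylor expansion at each block mean gives the MR rate. $\square$

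**Proof of Proposition 1:** Ellipsoids form a class of finite VC dimension. Write $p_y(E)=\Pr(x_1\in E,y_1=y)$. By the relative deviation inequalities [15, Section 5.1], with probability at least $1-1/N$,

$$
|\mu_y(E)-p_y(E)|\le p_y(E)/2+C(\log N)/N
$$

for all ellipsoids $E$ and both $y$. By John's theorem, a convex set of finite positive volume lies between two ellipsoids whose volumes are comparable to its own. This gives (A1). $\square$

### S1.2. Constructing the Representatives

The next lemma is the Beck–Fiala argument [12] with one choice per block.

**Lemma S4.** *If vectors $a_i$ satisfy $\|a_i\|_1\le b$, there are indices $i(k)\in I_k$ such that*

$$
\Big\|\sum_k\Big(a_{i(k)}-n_k^{-1}\sum_{i\in I_k}a_i\Big)\Big\|_\infty\le2b.
$$

**Proof of Lemma S4:** Start with $p_i=1/n_k$ for $i\in I_k$. Call $i$ free if $0<p_i<1$, and suppose there are $F>0$ free indices. At most $F/2$ blocks contain free indices. Call coordinate $j$ active if $\sum_{i\text{ free}}|a_{ij}|>2b$. There are fewer than $F/2$ active coordinates.

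Some nonzero change of the free variables therefore preserves all block sums and all active coordinates of $\sum_ip_ia_i$. Follow it until a variable reaches $0$ or $1$, and repeat. A coordinate is unchanged while it is active and changes by at most $2b$ afterwards. $\square$

**Lemma S5.** *Let $\Lambda'=4^{d+1}\Lambda$. There are constants $\gamma,\theta_0,c_0>0$ with the following property. Let $\tau\le\sigma/m$ be moderate, $\tau_j=\tau(u_j)$, and $0<\theta\le\theta_0$. Suppose points $z_k$ and disjoint index sets $J_j$ satisfy*

$$
z_k\in E_j,\quad D(z_k,\theta\tau_j)\subset\Omega\quad(k\in J_j),
\qquad \frac{|E_j|}{\Lambda'}\le W_j:=\sum_{k\in J_j}w_k\le\Lambda'|E_j|. \tag{S6}
$$

*Let $\Phi$ be a linear functional on $\Pi_m$ with $|\Phi(P)|\le c_0\theta\int\tau\|\nabla P\|$. Then there are vectors $e_j$ with $\|e_j\|\le\theta$ such that*

$$
\sum_j\sum_{k\in J_j}w_k\big[P(z_k+\tau_je_j)-P(z_k)\big]=\Phi(P)
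\qquad(P\in\Pi_m). \tag{S7}
$$

**Proof of Lemma S5:** We have $\sigma(u_j)\le2\sigma(z_k)$ for $k\in J_j$. Use the first upper bound in (S1) if $s(z_k)\le m^{-2}$, and the second otherwise. They show that $D(z_k,\theta\tau_j)\subset B(z_k,4\sqrt\theta/m)$. This ball lies in $B_j$ when $\theta\le\theta_0:=\gamma^2/36$.

On $\Pi_m$ modulo constants, use the norm

$$
\|P\|_\#=\sum_jW_j\tau_j\|\nabla P(u_j)\|\asymp\int\tau\|\nabla P\|,
$$

where the comparison follows from (S4). Let $\|\cdot\|_*$ be its dual norm, and put $\|e\|=\max_j\|e_j\|$. Denote the left side of (S7) by $\mathcal F(e)(P)$, and set

$$
\mathcal A(e)(P)=\sum_jW_j\tau_j\,e_j^T\nabla P(u_j).
$$

By the Hahn–Banach theorem, every functional $\Psi$ equals $\mathcal A(h)$ for some $h$ with $\|h\|=\|\Psi\|_*$. For $\|e\|,\|e'\|\le\theta$, (S3) and (S4) give

$$
\|\mathcal F(e)-\mathcal F(e')-\mathcal A(e-e')\|_*\le C\gamma\|e-e'\|.
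$$

Here $C$ does not depend on $\gamma$. Fix $\gamma$ so that $C\gamma\le1/2$, and choose $c_0$ so that $\|\Phi\|_*\le\theta/2$.

Starting from $e=0$, repeatedly add to $e$ a solution $h$ of $\mathcal A(h)=\Phi-\mathcal F(e)$ of smallest norm. Each step at least halves the residual, and the step norms sum to at most $\theta$. The limit satisfies (S7). $\square$

**Proof of Theorem 1(i):** Fix $y$ and consider only the blocks with this response. Let $m=\lfloor\varepsilon M\rfloor$, where the small constant $\varepsilon$ will be chosen last. The constants in Steps 1–3 do not depend on $\varepsilon$. Put

$$
\omega=\min(\sigma^2,\Delta),\qquad \tau=\frac{\omega}{m\sigma}.
$$

Both functions are moderate, and

$$
c\min(m^{-2},\Delta/m)\le\tau\le\min(\Delta,\sigma/m).
$$

By Proposition 2, $m\Delta\to0$. Hence $\min_\Omega\tau/\Delta^2\to\infty$, so (A1) applies to the cubes below.

*Step 1: Observations that have room to move.* Each $E_j$ contains a Euclidean ball of radius $c\sigma(u_j)/m$. If $s(u_j)\ge r^2$, take $D(u_j,r\sqrt{s(u_j)}/3)$. Otherwise take $(1-t)u_j+tD(0,1)$ with $t=r^2/(18d)$.

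Shrink $E_j$ by a factor of two about the center of this ball. In a grid of side $h=c\tau_j$, with $c$ small, the cubes meeting the shrunken set lie in $E_j$. Their total volume is at least $2^{-d}|E_j|$. By Lemma S3, each cube meets $O(1)$ hulls.

The points of a cube within distance $th$ of the boundary of a convex set occupy a fraction $O(t)$ of the cube. This follows from the coarea formula, since a convex surface has area $O(h^{d-1})$ inside the cube. Divide each cube into $n^d$ equal subcubes. Discard those within distance $h/n$ of the boundary of any hull meeting the cube. For a large constant $n$, at least half remain.

Let $F_j\subset E_j$ be the union of the remaining subcubes. By (A1), there is a constant $\theta\in(0,\theta_0]$ such that

$$
\frac{|E_j|}{2^{d+1}\Lambda}\le\mu_y(F_j)\le\Lambda|E_j|,
\qquad D(x_i,\theta\tau_j)\subset H_k\quad\text{if }i\in I_k,\ x_i\in F_j. \tag{S8}
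$$

*Step 2: Selecting one observation per block.* Let $Tx=(1-\Delta)x$. For $P\in\Pi_m$, put $Q=P-P\circ T$. By (S2), $\omega=\Delta$ on $T\Omega$. Thus (S5) gives, for $i\in I_k$,

$$
|Q(x_i)|\le C\max_j|Q(u_j)|,\qquad
|P(Tx_i)-P(T\bar x_k)|\le C\max_j\omega(u_j)\|\nabla P(u_j)\|.
$$

The Hahn–Banach theorem supplies $\phi_{ij}\in\mathbb R$ and $\psi_{ij}\in\mathbb R^d$, independent of $P$, with $\sum_j(|\phi_{ij}|+\|\psi_{ij}\|)\le C$ and

$$
P(x_i)=P(T\bar x_k)+\sum_j\phi_{ij}Q(u_j)+\sum_j\omega(u_j)\psi_{ij}^T\nabla P(u_j).
$$

Apply Lemma S4 to $a_i=w_k(\phi_{ij},\psi_{ij},\mathbf 1_{F_j}(x_i))_j$, with $b=C\Delta^d$. Let $z_k=x_{i(k)}$, and let $\nu$ put mass $w_k$ at $z_k$. The term $P(T\bar x_k)$ cancels within each block, so

$$
|\nu(P)-\mu_y(P)|\le C\Delta^d\sum_j\big(|Q(u_j)|+\omega(u_j)\|\nabla P(u_j)\|\big),
\qquad |\nu(F_j)-\mu_y(F_j)|\le C\Delta^d.
$$

Lemma S1 and (F3) give

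$$
|E_j|\ge c\,m\sigma(u_j)v(1/m)\ge c\,m\sigma(u_j)\Delta^d/\varepsilon.
$$

Consequently $|\nu(F_j)-\mu_y(F_j)|\le C\varepsilon|E_j|$, and (S4) yields

$$
|\nu(P)-\mu_y(P)|\le\frac{C\varepsilon}{m}\int\frac{|Q|+\omega\|\nabla P\|}{\sigma}. \tag{S9}
$$

*Step 3: A Hardy-type inequality.* We have $|Q(x)|\le d\int_0^\Delta\|\nabla P((1-t)x)\|\,dt$. Substitute $z=(1-t)x$, and write $z=(1-t_0)z^\circ$ with $z^\circ\in\partial\Omega$. Then $t\le t_0$, and (S2) gives $s(x)\ge t_0-t$. Hence

$$
\int\frac{|Q|}{\sigma}\le C\int\|\nabla P(z)\|
\int_0^{\min(\Delta,t_0)}\frac{dt}{\sqrt{t_0-t}+1/m}\,dz.
$$

The inner integrand increases with $t$. Its average over the displayed interval is therefore at most its average over $[0,t_0]$, which is at most $\min(m,2/\sqrt{t_0})\le C/\sigma(z)$. The interval has length at most $\omega(z)$, since $t_0\le s(z)$. Thus $\int|Q|/\sigma\le C\int\omega\|\nabla P\|/\sigma$, and (S9) becomes

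$$
|\nu(P)-\mu_y(P)|\le C\varepsilon\int\tau\|\nabla P\|.
$$

*Step 4: Exact matching.* Take $J_j=\{k:z_k\in F_j\}$ and $\Phi=\mu_y-\nu$. For small $\varepsilon$, the hypotheses of Lemma S5 hold. Move the points indexed by the sets $J_j$ as in that lemma, and leave the other points fixed. By (S8), every point stays in its hull. This proves (1), and the bounds on $\tilde\Delta$ and $\tilde\delta_k$ follow from convexity.

Both $f(0,\cdot)$ and $f(1,\cdot)$ are analytic near $[-R(1+d),R(1+d)]$. Their Chebyshev expansions, truncated at degree $m$, have error at most $Ce^{-cm}$ there. Applying (1) to these polynomials gives $\mathcal E\le Ce^{-cm}$, which is at most $e^{-c'M}$ for small $\Delta$. $\square$

**Proof of Theorem 2(i):** Fix $y$, and take

$$
m=\lfloor\varepsilon\Delta^{-1/2}\rfloor,\qquad \tau\equiv\Delta\le\sigma/m,
\qquad z_k=\bar x_k,\qquad J_j=\{k:\bar x_k\in E_j\},
$$

using only the blocks with response $y$. By Lemma S3, we can fix $\theta\le\theta_0$ so that every point of $D(\bar x_k,\theta\Delta)$ lies in $H_k$ and has delta ratio at most $\delta_0$.

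Each hull has $\rho$-diameter at most $\varepsilon/m$. For $\varepsilon\le\gamma/6$, the weight $W_j$ therefore lies between $\mu_y(B(u_j,r/6))$ and $\mu_y(B(u_j,2r/3))$. Now (A1) and (F3) give (S6).

Expand $P$ at each block mean. The linear terms cancel, so (S3), (A1) and (S4) give

$$
\Big|\mu_y(P)-\sum_kw_kP(\bar x_k)\Big|
\le C\varepsilon\Delta\int(\nabla P)^*\,d\mu_y
\le C\varepsilon\int\tau\|\nabla P\|.
$$

For small $\varepsilon$, Lemma S5 gives (1). The likelihood bound follows as in Step 4. $\square$

### S1.3. Lower Bounds

The link is now logit. In each lower bound the vectors $\tilde X_k$ are bounded by a constant, and we may assume $\mathcal E\le1$. Write $\tilde X_k=(t_k,\tilde x_k^T)^T$, set $z_k=t_k\tilde x_k$, and let $\nu$ put mass $w_k$ at $z_k$. The factor $t_k$ handles intercept coordinates different from one.

**Lemma S6.** *For $n\ge1$ and $p\in\Pi_n$, we have $|\nu(p)-\mu(p)|\le C^n\mathcal E^c\max_\Omega|p|$.*

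**Proof of Lemma S6:** Here $f(y,\eta)=(y-\tfrac12)\eta-\log2-\log\cosh(\eta/2)$. Taking the even part of $\tilde l-l$ shows that

$$
F(\beta)=\sum_kw_k\log\cosh(\tilde X_k^T\beta/2)-N^{-1}\sum_i\log\cosh(X_i^T\beta/2)
$$

satisfies $|F(\beta)|\le\mathcal E$ for $\|\beta\|\le R$.

For $b\in[-1,1]^{d+1}$, the function $\zeta\mapsto F(\zeta b)$ is analytic and bounded by $C$ on a fixed small complex disk. On the real diameter it is bounded by $\mathcal E$. The two-constants theorem [16], applied to each half-disk, bounds it by $C\mathcal E^c$ on the disk of half the radius. By Cauchy's estimate, its Taylor coefficient of order $2j$ has modulus at most $C^j\mathcal E^c$ for $j\ge1$.

The product formula for $\cosh$ gives

$$
\log\cosh(\eta/2)=\sum_{a=1,3,5,\dots}\log\big(1+\eta^2/(\pi a)^2\big).
$$

The coefficient of $\eta^{2j}$ therefore has modulus at least $\pi^{-2j}/j$. Hence

$$
\Big|\sum_kw_k(\tilde X_k^Tb)^{2j}-N^{-1}\sum_i(X_i^Tb)^{2j}\Big|\le C^j\mathcal E^c.
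$$

The absolute coefficients of a polynomial of degree $n$ sum to at most $C^n$ times its maximum modulus on a fixed cube. Write $b=(b_0,b')$. For a multi-index $\alpha$ of degree $j$, the coefficient of $b_0^j(b')^\alpha$ in the last display is a positive integer times $\nu(x^\alpha)-\mu(x^\alpha)$. This difference is thus at most $C^j\mathcal E^c$ in modulus. It vanishes for $j=0$. Applying the coefficient bound to $p$, on a cube inside $\Omega$, completes the proof. $\square$

The next lemma quantifies the classical obstruction to positive quadrature from localized polynomials (compare [7,9]). We state it for $\Omega'=\lambda\Omega$ with $1\le\lambda\le2$, and mark objects defined from $\Omega'$ by primes. After rescaling, (F1)–(F3) and Lemma S1 hold on $\Omega'$.

**Lemma S7.** *There is a constant $C_1$ with the following property. Suppose $B'(x,1/n)\subset\Omega$ has volume $V\ge C_1\Delta^{2d}$. Then $\mathcal E\ge e^{-Cn}$ if either*

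*(a) every $z_k$ lies in $\Omega'$ and satisfies $\rho'(x,z_k)\ge C_1/n$; or*

*(b) every weight satisfies $w_k\ge C_1V$.*

**Proof of Lemma S7:** Let $q$ be the square of the polynomial in (F2) for $\Omega'$, $x$ and $n$. Then $q\ge0$ on $\mathbb R^d$ and $q\le C$ on $\Omega'$. By (F1), $q\ge1/2$ on $B'(x,c/n)$. Using (A1), (F2), (F3) and dyadic annuli, we obtain

$$
\mu(q)\le C_2V,\qquad \mu\{q\ge1/2\}\ge c_2V.
$$

Suppose first that $q(z_k)\le1/4$ for every $k$, as holds in case (a) for large $C_1$. For a large constant integer $a$, the polynomial $p=q^a-4^{1-a}q$ satisfies

$$
\nu(p)\le0,\qquad \mu(p)\ge(c_22^{-a}-C_24^{1-a})V\ge cV.
$$

Otherwise we are in case (b) and some $q(z_k)>1/4$. Then $p=q$ satisfies $\nu(p)-\mu(p)\ge(C_1/4-C_2)V\ge V$.

In both cases $p$ has degree $O(n)$ and is bounded by $C$ on $\Omega$. Since $V\ge cn^{-2d}$, Lemma S6 gives the result. $\square$

**Proof of Theorem 1(ii):** Take $\Omega'=\Omega$ and $n=aM$ for a large constant integer $a$. Choose $x$ with $V=|B(x,1/n)|\le2v(1/n)$. Lemma S1 and (F3) give

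$$
ca^{-2d}\Delta^d\le V\le Ca^{-1}\Delta^d.
$$

By (A2), Lemma S7(b) applies. $\square$

**Proof of Theorem 2(ii):** The delta ratio bound implies $\|z_k-\bar x_k\|\le C\delta_*\Delta$. For small $\delta_*$, Lemma S3 gives $z_k\in\Omega$ and $s(z_k)\ge c\Delta$. Choose $x\in\partial\Omega$. By (S1), $\rho(x,z_k)\ge c\sqrt\Delta$ for every $k$. Apply Lemma S7(a) with $\Omega'=\Omega$ and $n=\lceil C\Delta^{-1/2}\rceil$, for which $V\ge c\Delta^d$. $\square$

**Proof of Theorem 3:** Now $k$ indexes sub-blocks. Each $z_k$ is within $C\Delta$ of its original block. All these points therefore lie in $\Omega'=(1+C\Delta)\Omega$. By Lemma S3, a Euclidean ball of radius $O(\Delta)$ contains $O(1)$ of them. Let

$$
A=\{x\in\Omega:\Delta\le s(x)\le(2d+1)\Delta\}.
$$

We have $\ell'_\xi=\ell_\xi+b_\xi$ with $0\le b_\xi\le C\Delta$. For $x\in A$, it follows that $\sqrt{\ell'_\xi(x)}-\sqrt{b_\xi}\ge c\sqrt\Delta$. Thus, for $h\le c\sqrt\Delta$,

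$$
D(x,h\sqrt\Delta)\subset B'(x,h)\subset\Omega.
$$

Suppose that $c\Delta\le h\le c\sqrt\Delta$ and that some $x\in A$ has $\rho'(x,z_k)>h$ for all $k$. Lemma S7(a) then applies with $n=\lceil C_1/h\rceil$, because $V\ge c\Delta^{3d/2}$. It gives $\mathcal E\ge e^{-C/h}$. It remains to find such points $x$.

For a general body, (S2) shows that $A$ contains $(1-\Delta)\Omega\setminus(1-2\Delta)\Omega$, so $|A|\ge c\Delta$. If $B'(z_k,h)$ meets $A$, then $s'(z_k)\le C\Delta$. This boundary layer is covered by $O(\Delta^{1-d})$ Euclidean balls of radius $\Delta$, so there are $O(\Delta^{1-d})$ such points $z_k$. By Lemma S1, their balls have total volume at most $C\Delta^{3/2-d}h^d$. They cannot cover $A$ when $h=c\Delta^{1-1/(2d)}$ with $c$ small. This proves the first bound.

For a polytope, choose a vertex $u$ and consider $A_0=D((1-2\Delta)u,\Delta)\subset A$. On $A_0$, we have $\ell'_\xi\le C\Delta$ for $d$ independent facet normals. Hence $B'(x,h)\subset D(x,Ch\sqrt\Delta)$ for $x\in A_0$. Only $O(1)$ of the points $z_k$ lie within $O(\Delta)$ of $A_0$. When $h=c\sqrt\Delta$ with $c$ small, the Euclidean balls of radius $Ch\sqrt\Delta$ about them cannot cover $A_0$. This proves the second bound. $\square$
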